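\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\sq}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\RZ}{\rv Z}
\newcommand{\RG}{\rv G}
\newcommand{\RS}{\rv S}
\newcommand{\bZ}{\sq Z}
\newcommand{\bY}{\sq Y}
\newcommand{\bX}{\sq X}
\newcommand{\bv}{\sq v}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\Zq}{\mathbb Z_q}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cost}{\operatorname{cost}}

\title{A G\'acs--K\"orner Theorem for Linear Targets:\\ Secure Conversion of Finite Memoryless Sources at Asymptotically Zero Discussion Rate}
\author{Claude}
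\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of users want to turn a memoryless multiple source into samples of a prescribed linear correlation, such as a common key, masks that sum to zero, or shares of a secret. Prescribed coalitions must learn essentially nothing beyond their own outputs. We determine the largest conversion rate when the rate of interactive public discussion tends to zero. The formula is single-letter. It holds for every finite-alphabet source, every number of users, every family of coalitions, and every target that is linear over a finite field or a finite abelian group. The capacity is achieved without discussion, and it is the G\'acs--K\"orner common information when the target is a key. We also deduce that two linear sources are asymptotically isomorphic only if they differ by a relabelling. The converse is an induction on the number of users. It invokes the polynomial Freiman--Ruzsa theorem and the recent exponential parallel repetition theorem for multiplayer games.
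\end{abstract}

\section{Introduction}

We study users who observe correlated sources and want to generate a prescribed secret correlation with a sublinear amount of public discussion. When the correlation is a common key, this is the secret key agreement problem of \cite{maurer,ac}, in the multiterminal form of \cite{cn}. Without discussion, the best key rate is the common information of G\'acs and K\"orner \cite{gk}. Chan, Mukherjee, Kashyap and Zhou \cite{cmkz} conjectured that discussion at asymptotically zero rate adds nothing, and proved this for hypergraphical and finite linear sources. Chan, Mukherjee, Vippathalla and Zhou \cite{cmvz} then proved it for all finite-alphabet sources, also with helpers and with side information at the wiretapper.

With three or more users, a common key is only one of many useful linear correlations. Secure summation consumes masks that add up to zero, and secure computation consumes random linear secret shares. Such correlations can be derived locally from keys held by subsets of users \cite{gi,cdi}. Secure conversion between general sources was studied in \cite{kmn,anpprr,bmnp}, for two users who do not communicate. We know of no earlier characterization of the rate at which a general multiterminal source yields a general linear correlation, even when the source is itself linear.

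The converse of \cite{cmvz} uses the fact that every active user knows the key. For other targets, the users may have nothing in common. Three masks that sum to zero are pairwise independent, and they can be extracted from a source in which no two users have a nonconstant common function. Comparing joint entropies is not enough either. Masks modulo $2$ and masks modulo $3$ have proportional entropy functions, yet we will see that the former cannot be converted into the latter at zero discussion rate.

In this work, we find the capacity for an arbitrary finite-alphabet memoryless source and an arbitrary linear target. The maximum common function is replaced by a family of functions $\RG_L$ of the source, one for each subgroup $L$ of the target group. They are obtained by solving linear equations on the support of the source. Our main technical result says that the output of any zero-rate scheme, taken modulo $L$, is determined by the samples of $\RG_L$ up to $o(n)$ bits. It also solves, for linear sources with any number of users, the entropic form of the isomorphy problem studied by Marton \cite{marton} (see also \cite{mp}).

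The converse rests on two outside results, stated in Section~\ref{sec:prelim}: the theorem of Gowers, Green, Manners and Tao \cite{ggmt}, and multiplayer parallel repetition, which we take from the recent preprint \cite{pr}. Parallel repetition does not apply directly. In a repeated game each answer belongs to one question, whereas an output symbol of a conversion scheme belongs to no particular source sample. Most of the proof is spent creating such an alignment.

\section{Problem formulation}

The source and the discussion are as in \cite{cmkz}. Let $V:=\{1,\dots,m\}$ with $m\ge2$. The source $\RZ_V=(\RZ_i\mid i\in V)$ has distribution $P$ and finite support $\Omega$. For $z\in\Omega$, we write $z_i$ for the component of user $i$. Random variables are in sans serif, sequences are in bold, and logarithms are to base $2$.

User $i$ holds $\tilde\RZ_i:=(\rv U_i,\bZ_i)$. Here $\bZ=(\bZ(1),\dots,\bZ(n))$ is i.i.d.\ with law $P$, the sequence $\bZ_i$ consists of its $i$-th components, and the private variables $\rv U_i$ are independent of each other and of $\bZ$. The users take turns broadcasting functions of what they hold and of the earlier messages. The transcript $\rv F$ takes values in a finite set $F$.

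\begin{definition}\label{def:lin}
A \emph{linear source} is given by a finite abelian group $Y$ and subgroups $L_i$, $i\in V$, with trivial intersection. The component of user $i$ is the coset $\rv Y/L_i:=\rv Y+L_i$ of a uniformly random $\rv Y\in Y$. For $B\subseteq V$, put
\[
L_B:=\bigcap_{i\in B}L_i,\qquad L_\emptyset:=Y .
\]
\end{definition}
The finite linear sources of \cite{cmkz} are the case where $Y$ is a vector space and $L_i$ is the kernel of the matrix of user $i$. A coalition $B$ knows $\rv Y$ up to an element of $L_B$.

The \emph{target} is a linear source with $Y\neq0$ and
\begin{equation}\label{eq:nopriv}
L_{V\setminus\{i\}}=0\qquad\forall i\in V .
\end{equation}
This condition only removes randomness that a user can generate alone. Indeed, up to bijections, any linear source consists of its quotient by $\sum_iL_{V\setminus\{i\}}$, which satisfies \eqref{eq:nopriv}, and one independent private variable for each user.

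Fix a family $\mathcal B\subseteq2^V$ of coalitions with $\emptyset\in\mathcal B$. A scheme generates $k$ target samples $\bY\in Y^k$ if, for some functions $\phi_i$,
\begin{align}
&\Pr\bigl(\exists i\in V,\ \phi_i(\rv F,\tilde\RZ_i)\ne\bY/L_i\bigr)\to0,\label{eq:rec}\\
&H(\bY\mid\rv F,\tilde\RZ_B)\ge k\log|L_B|-o(n)\quad\forall B\in\mathcal B.\label{eq:sec}
\end{align}
Functions of one letter, such as $y\mapsto y/L_i$, act on sequences letter by letter. The case $B=\emptyset$ of \eqref{eq:sec} asks that $\bY$ be nearly uniform and nearly independent of the discussion. A helper is a user with $L_i=Y$. A wiretapper with side information is a helper that belongs to the relevant coalitions.

The \emph{conversion capacity} $C(R)$ is the supremum of the finite limits of $k/n$ over sequences of schemes satisfying \eqref{eq:rec}, \eqref{eq:sec} and
\[
\limsup_{n\to\infty}\frac1n\log|F|\le R .
\]
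Our aim is to compute $C(0)$.

\section{Preliminaries}\label{sec:prelim}

The \emph{maximum common function} of functions $f_1,\dots,f_s$ on $\Omega$ is the finest function that is determined by each of them. Its classes are the connected components of the graph joining $z$ and $z'$ whenever $f_a(z)=f_a(z')$ for some $a$. For a linear target, the role of common functions is played by the following maps.

\begin{definition}\label{def:comp}
A map $\psi:\Omega\to Y$ is \emph{compatible} if, for all $i\in V$ and $z,z'\in\Omega$,
\begin{equation}\label{eq:comp}
z_i=z_i'\ \Longrightarrow\ \psi(z)-\psi(z')\in L_i .
\end{equation}
The compatible maps form a group $\Psi$. For a subgroup $L\le Y$, define
\begin{equation}
g_L(z):=\bigl(\psi(z)/L\mid\psi\in\Psi\bigr),\qquad\RG_L:=g_L(\RZ_V).
\end{equation}
\end{definition}
Thus $\psi$ is compatible when each user $i$ can compute $\psi(\RZ_V)/L_i$ alone. The conditions \eqref{eq:comp} are homogeneous linear equations in $|\Omega|$ unknowns, and generators of $\Psi$ suffice to evaluate $g_L$.

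\begin{example}\label{eg:key}
A key for a set $A$ of at least two users is the target $Y=\F_2$ with $L_i=0$ for $i\in A$ and $L_i=Y$ otherwise. The compatible maps are the binary common functions of the users in $A$, and $\RG_0$ is their maximum common function.
\end{example}

\begin{example}\label{eg:mask}
For a prime $p$, the \emph{zero-sum masks} are the target
\[
Y=\Bigl\{y\in\F_p^V\Bigm|\sum_iy_i=0\Bigr\},\quad L_i=\{y\in Y\mid y_i=0\}.
\]
A compatible map is a tuple of $\F_p$-valued functions $\sigma_i$ with $\sum_i\sigma_i(z_i)=0$ on $\Omega$. These are the abelian embeddings into $\F_p$ of Bhangale, Khot and Minzer \cite{bkm}.
\end{example}

We now state the two outside results. For random variables in a finite abelian group, the entropic Ruzsa distance is
\[
d[\RS;\rv T]:=H(\RS-\rv T)-\tfrac12H(\RS)-\tfrac12H(\rv T),
\]
where $\RS$ and $\rv T$ are taken independent.

\begin{proposition}[{\cite[Theorem~1.3]{ggmt}}]\label{pro:pfr}
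For every $q\ge2$ there is a constant $K_q$ with the following property. If $\RS$ and $\rv T$ take values in a finite abelian group of exponent dividing $q$, then there is a subgroup $\Gamma$ such that a uniform element $\rv U_\Gamma$ of $\Gamma$ satisfies $d[\RS;\rv U_\Gamma]\le K_q\,d[\RS;\rv T]$.
\end{proposition}

In a finite multiplayer game, a referee draws a tuple of questions and sends one to each player. The players answer without communicating, and they win if a fixed predicate of the questions and answers holds. The value is the best winning probability, which randomization does not improve. In the $n$-fold repetition, the players receive the questions of $n$ independent instances at once and must win all of them.

\begin{proposition}[{\cite{pr}}]\label{pro:pr}
For every finite multiplayer game of value less than $1$, there is $\beta>0$ such that the $n$-fold repetition has value at most $2^{-\beta n}$ for all $n$.
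\end{proposition}
The two-player case is due to Raz \cite{raz}, and multiplayer XOR games are treated in \cite{bm}. We need no information on how $\beta$ depends on the game.

\section{Main results}

\begin{theorem}\label{thm:cap}
For every finite-alphabet memoryless source, every linear target satisfying \eqref{eq:nopriv}, and every family $\mathcal B\ni\emptyset$,
\begin{equation}\label{eq:cap}
C(0)=\lim_{R\downarrow0}C(R)=\min_{B\in\mathcal B,\ L<L_B}\frac{H(\RG_L\mid\RZ_B)}{\log|L_B/L|},
\end{equation}
where $L$ ranges over the proper subgroups of $L_B$. Every smaller rate is achievable with no discussion, no private randomization, zero error in \eqref{eq:rec}, and an exponentially small term in place of $o(n)$ in \eqref{eq:sec}.
\end{theorem}

In particular, every rate above \eqref{eq:cap} requires discussion at a positive rate. For the key of Example~\ref{eg:key}, take $\mathcal B=\{\emptyset,B\}$ with $B\cap A=\emptyset$. Then \eqref{eq:cap} equals $H(\RG_0\mid\RZ_B)$, which is the theorem of \cite{cmvz} and includes the conjecture of \cite{cmkz}.

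The converse comes from the following extension of the G\'acs--K\"orner theorem. It makes no assumption on the distribution or the length of the output.

\begin{theorem}\label{thm:gk}
Let $Y$ be a finite abelian group with arbitrary subgroups $L_i$, $i\in V$. For each $n$, let $\bY\in Y^{k_n}$ be jointly distributed with the i.i.d.\ sequence $\bZ$. Suppose that $H(\bY\mid\bZ)=o(n)$ and
\[
H(\bY/L_i\mid\bZ_i)=o(n)\qquad\forall i\in V.
\]
Then $H(\bY/L\mid g_L(\bZ))=o(n)$ for every subgroup $L\le Y$.
\end{theorem}

For masks, the minimization over subgroups can be carried out.

\begin{corollary}\label{cor:mask}
For the zero-sum masks of Example~\ref{eg:mask} and $\mathcal B=2^V$,
\[
C(0)=\frac1{\log p}\,\min_{i\ne j}H\bigl(\RG_0\mid\RZ_{V\setminus\{i,j\}}\bigr).
\]
\end{corollary}

\begin{example}
Let one of $m\ge3$ users, chosen uniformly, observe $1$, and let the others observe $0$. No two users have a nonconstant common function, so no pair can generate a key at a positive rate with zero-rate discussion. However, $\sum_iz_i-1=0$ on $\Omega$, and so $\RG_0$ determines $\RZ_V$. The capacity for masks is $2/(m\log p)$.

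Next, let the source be $(\rv X_a,\rv X_b,\rv X_a\oplus\rv X_b)$ for independent uniform bits, as in \cite{cmkz}. For a compatible map, any two of the three increments $\sigma_i(1)-\sigma_i(0)$ sum to zero. If $p$ is odd, all three vanish, and the capacity for masks modulo $p$ is $0$.
\end{example}

Suppose that the source is also linear, with group $X$, and identify $\Omega$ with $X$. Translates of compatible maps are compatible, so the classes of $g_L$ are the cosets of the subgroup
\begin{equation}\label{eq:XL}
X(L):=\{x\in X\mid\psi(x)-\psi(0)\in L\ \ \forall\psi\in\Psi\}.
\end{equation}
Nevertheless, the nonlinear members of $\Psi$ cannot be left out.

\begin{example}
Index seven users by the nonzero column vectors $v\in X:=\F_2^3$. User $v$ observes a uniform $x\in X$ modulo $v$. Let $Y$ be the symmetric $3\times3$ matrices over $\F_2$, and let $L_v$ be spanned by $vv^\top$ and all $va^\top+av^\top$. The maps $x\mapsto xx^\top$ and $x\mapsto xa^\top+ax^\top$ are compatible, so $v\in X(L)$ if and only if $L_v\subseteq L$. If $X(L)$ has dimension $0,1,2,3$, then $L$ has codimension at most $6,3,1,0$ respectively. For $\mathcal B=\{\emptyset\}$, this gives $C(0)=1/2$, with the minimum at $L=0$.

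Now let $\psi$ be compatible and linear. The diagonal of $\psi(v)$ is linear in $v$ and lies in $\{0,v\}$, so it is always $0$ or always $v$. In the second case, $\psi(v)\in L_v$ forces
\[
v_1\psi(v)_{23}+v_2\psi(v)_{13}+v_3\psi(v)_{12}=v_1v_2v_3
\]
for all $v$. This is impossible, since the left side has degree at most $2$. Hence linear maps produce only matrices with zero diagonal, and using them alone in \eqref{eq:cap} would give $0$.
\end{example}

Call two sources \emph{asymptotically isomorphic} if their i.i.d.\ $n$-sequences $\bZ$ and $\bZ'$ can be coupled so that $H(\bZ_i\mid\bZ_i')+H(\bZ_i'\mid\bZ_i)=o(n)$ for all $i\in V$.

\begin{corollary}\label{cor:iso}
Two linear sources are asymptotically isomorphic if and only if bijections of the users' alphabets carry one to the other.
\end{corollary}

\section{Proofs}

We write $\rv A\preceq\rv A'$ for $H(\rv A\mid\rv A')=o(n)$. This relation is transitive. All the asymptotic arguments below remain valid when $n$ runs through an arbitrary infinite set of block lengths.

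\subsection{Proof of Theorem~\ref{thm:cap}}

Let $r^*$ be the right side of \eqref{eq:cap}. We first derive the converse from Theorem~\ref{thm:gk}.

Consider schemes with $\log|F|=o(n)$ and $k/n\to r$. By \eqref{eq:rec} and Fano's inequality, $\bY/L_i\preceq\tilde\RZ_i$ for all $i$. By \eqref{eq:nopriv}, it follows that $\bY\preceq\tilde\RZ_{V\setminus\{i\}}$. Since $\tilde\RZ_i$ and $\tilde\RZ_{V\setminus\{i\}}$ are independent given $\bZ_i$,
\[
H(\bY/L_i\mid\bZ_i)\le H(\bY/L_i\mid\tilde\RZ_i)+H(\bY/L_i\mid\tilde\RZ_{V\setminus\{i\}}),
\]
which is $o(n)$. (This is the two-user lamination inequality used in \cite{cmkz}.) Also $\bY\preceq\bZ$, because $L_V=0$. So Theorem~\ref{thm:gk} applies. For $B\in\mathcal B$ and $L<L_B$, \eqref{eq:sec} gives
\begin{align*}
k\log|L_B|&\le H(\bY\mid\bZ_B)+o(n)\\
&\le H(\bY/L\mid\bZ_B)+k\log|L|+o(n)\\
&\le nH(\RG_L\mid\RZ_B)+k\log|L|+o(n).
\end{align*}
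Hence $r\le r^*$.

Suppose next that $r<C(R)$ for all $R>0$. After discarding samples, the rate $r$ is achievable for every $R>0$. A diagonal choice gives schemes with $\log|F|=o(n)$ along an infinite set of block lengths, so again $r\le r^*$.

For achievability, we adapt the collision argument of privacy amplification \cite{bbcm}. Draw $\psi_{jt}$ independently and uniformly from $\Psi$, and define $\Phi:\Omega^n\to Y^k$ by
\begin{equation}\label{eq:enc}
\Phi(\bz)_j:=\sum_{t=1}^n\psi_{jt}(\bz(t)),\qquad1\le j\le k.
\end{equation}
User $i$ can compute $\Phi(\bZ)/L_i$ exactly. For fixed $\bz$ and $\bz'$, the difference $\Phi(\bz)-\Phi(\bz')$ is uniform on $\Delta^k$, where
\[
\Delta=\Delta(\bz,\bz'):=\sum_t\bigl\{\psi(\bz(t))-\psi(\bz'(t))\bigm|\psi\in\Psi\bigr\}.
\]
The subgroup $\Delta$ lies in $L$ if and only if $g_L(\bz)=g_L(\bz')$. It lies in $L_B$ whenever $\bz_B=\bz_B'$.

Let $0<r<r^*$ and $k=\lfloor rn\rfloor$. Choose $\eta>0$ such that $r\log|L_B/L|\le H(\RG_L\mid\RZ_B)-2\eta$ for all pairs $(B,L)$ in \eqref{eq:cap}. Fix $B$, and call $\bz$ typical if, for all $L<L_B$,
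\[
\Pr\bigl(g_L(\bZ)=g_L(\bz)\mid\bZ_B=\bz_B\bigr)\le2^{-n(H(\RG_L\mid\RZ_B)-\eta)}.
\]
Atypical sequences have exponentially small probability. Given $\bz_B$, restrict the conditional law of $\bZ$ to typical sequences. Let $\alpha\le1$ be its mass and $\nu$ its image under $\Phi$. Then $\nu$ is carried by one coset of $L_B^k$. Sorting the pairs $(\bz,\bz')$ by the value of $\Delta$, we get
\begin{align*}
\E\Bigl[|L_B|^k\sum_{\by}\nu(\by)^2\Bigr]
&\le\alpha^2+\sum_{L<L_B}\frac{|L_B/L|^k}{2^{n(H(\RG_L\mid\RZ_B)-\eta)}}\\
&\le\alpha^2+s_Y2^{-\eta n},
\end{align*}
where $s_Y$ is the number of subgroups of $Y$. By the Cauchy--Schwarz inequality, the expected $\ell^1$ distance from $\nu$ to $\alpha$ times the uniform law on the coset is at most $(s_Y2^{-\eta n})^{1/2}$.

Average over $\bz_B$ and sum over $B$. For some fixed $\Phi$, the law of $\bY:=\Phi(\bZ)$ given $\bZ_B$ is then, on average, exponentially close to uniform on its coset, for all $B\in\mathcal B$ at once. Since $k=O(n)$, continuity of entropy gives \eqref{eq:sec} with an exponentially small error term.

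\subsection{Proof of Theorem~\ref{thm:gk}}

For the induction, we prove a slightly more general statement. The set $\Omega$ is any finite set with a positive distribution $P$. There are $m\ge0$ users, and $z\mapsto z_i$ are arbitrary functions on $\Omega$, which need not jointly determine $z$. The sequence $\bZ\in\Omega^n$ need only be \emph{almost i.i.d.}, meaning that
\[
D(P_{\bZ}\|P^n)=o(n).
\]
For any function $f$ on $\Omega$, the sequence $f(\bZ)$ is then almost i.i.d.\ as well. Its average one-letter marginal converges to the law of $f(\RZ)$, where $\RZ\sim P$. Expanding the divergence gives
\begin{equation}\label{eq:sl}
H(f(\bZ))=nH(f(\RZ))+o(n).
\end{equation}

We will repeatedly use the ordinary G\'acs--K\"orner theorem in the following form. For i.i.d.\ sequences, it is essentially the result of \cite{gk,cmvz}.

\begin{lemma}\label{lem:gk}
Let $\bZ$ be almost i.i.d., and let $f$ be the maximum common function of $f_1,\dots,f_s$. If $\rv A\preceq f_a(\bZ)$ for every $a$, then $\rv A\preceq f(\bZ)$.
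\end{lemma}

Let $q$ be the exponent of $Y$. The homomorphisms $u:Y\to\Zq$ that vanish on $L$ separate the cosets of $L$, and $g_{\ker u}$ is a function of $g_L$ for each of them. It therefore suffices to fix a nonzero homomorphism $u$, put $w:=g_{\ker u}$, and prove
\begin{equation}\label{eq:goal}
u(\bY)\preceq w(\bZ).
\end{equation}
By definition, $w(z)=w(z')$ if and only if $u(\psi(z))=u(\psi(z'))$ for all $\psi\in\Psi$.

If $m=0$, every map is compatible. Then $w$ is injective and \eqref{eq:goal} follows from $\bY\preceq\bZ$. Let $m\ge1$, and assume the general statement for $m-1$ users, for all sources and all groups. Let $c$ be the maximum common function of the $m$ users. Every $Y$-valued function of $c$ is compatible, so $c$ is a function of $w$.

We will compare $u(\bY)$ with a sum of functions of single letters. An \emph{additive model} consists of values $\gamma_1,\dots,\gamma_n$ of $c$ and maps $a_1,\dots,a_n:\Omega\to\Zq^k$. It defines the product law
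\[
\Pi:=\prod_tP(\,\cdot\mid c=\gamma_t)
\]
and the subgroup $\Lambda:=\sum_t\Lambda_t$ of $\Zq^k$, where
\[
\Lambda_t:=\bigl\langle a_t(z)-a_t(z')\bigm|w(z)=w(z'),\ c(z)=\gamma_t\bigr\rangle .
\]
For a random pair $(\bZ,\bY)$, define the residual and the cost of the model by
\begin{align}
\bv&:=u(\bY)-\sum_ta_t(\bZ(t)),\notag\\
\cost&:=D(P_{\bZ}\|\Pi)+H(\bv\mid w(\bZ))\notag\\
&\qquad+\sum_iH(\bY/L_i\mid\bZ_i).\label{eq:cost}
\end{align}

\begin{lemma}\label{lem:model}
Under the induction hypothesis, for every $\epsilon>0$ and all large $n$, there are a finite-valued random variable $\Theta$, jointly distributed with $(\bZ,\bY)$, and an additive model for each value $\theta$, with the following properties. Given $\Theta=\theta$, we have $c(\bZ(t))=\gamma_t$ for all $t$. The cost, computed under the conditional law given $\Theta=\theta$, has average at most $\epsilon n$.
\end{lemma}

\begin{lemma}\label{lem:game}
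There is a constant $K$, depending only on the source, the groups and $u$, such that $\log|\Lambda|\le K\cdot\cost$ for all $n$ and $k$, all additive models and all random pairs $(\bZ,\bY)$.
\end{lemma}

These two lemmas complete the induction. Given $\Theta$ and $w(\bZ)$, the sum $\sum_ta_t(\bZ(t))$ lies in a known coset of $\Lambda$. Hence
\begin{align*}
H(u(\bY)\mid w(\bZ))&\le H(\bY\mid\bZ)+I(\Theta;\bZ\mid w(\bZ))\\
&\quad+H(\bv\mid w(\bZ),\Theta)+\E\log|\Lambda| .
\end{align*}
The mutual information is at most $I(\Theta;\bZ\mid c(\bZ))$. This is at most the average of the divergence in \eqref{eq:cost}, because $\Pi$ is determined by $c(\bZ)$. The right side is therefore at most $o(n)+(1+K)\epsilon n$. As $\epsilon$ is arbitrary, \eqref{eq:goal} follows.

We now prove the three lemmas.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gk}]
For a function $g$ and a distribution $Q$ on $\Omega$, let
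\[
D_g(Q):=D(Q\|P)-D(Q\circ g^{-1}\|P\circ g^{-1}).
\]
This is continuous and nonnegative, and it vanishes exactly when $Q/P$ is a function of $g$. So $D_f$ vanishes wherever all the $D_{f_a}$ do. By compactness, for each $\epsilon>0$ there is $K_\epsilon$ such that $D_f\le\epsilon+K_\epsilon\sum_aD_{f_a}$.

Let $\mathcal D_g$ be the average divergence of the law of $\bZ$ given $(\rv A,g(\bZ))$ from $P^n(\,\cdot\mid g(\bZ))$. Then
\[
0\le\mathcal D_g-I(\rv A;\bZ\mid g(\bZ))\le D(P_{\bZ}\|P^n).
\]
In particular $\mathcal D_{f_a}=o(n)$. Let $Q_t$ be the law of $\bZ(t)$ given $\rv A$, $f(\bZ)$ and the earlier letters. The chain rule gives $\mathcal D_f=\sum_t\E D_f(Q_t)$. Since $f_a(\bZ)$ determines $f(\bZ)$ and $f_a(\bZ(t))$, the chain rule and convexity give $\mathcal D_{f_a}\ge\sum_t\E D_{f_a}(Q_t)$. Thus $\mathcal D_f\le\epsilon n+o(n)$ for every $\epsilon$. Finally, $H(\rv A\mid f(\bZ))\le\mathcal D_f+H(\rv A\mid\bZ)=o(n)$.
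\end{IEEEproof}

The next proof uses chains of conditionally independent copies. Similar chains appear in the entropic Balog--Szemer\'edi--Gowers lemma \cite{tao} and in the path trick of \cite{bkm}. A Freiman-type theorem was also used to linearize strategies for the repeated GHZ game in \cite{ghz}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:model}]
It suffices to obtain average cost $O(\epsilon n)$. The implied constants depend only on $q$.

\emph{Step 1: Differences of outputs.}
An \emph{$i$-step} from $(\bz,\by)$ draws a new pair from the law of $(\bZ,\bY)$ conditioned on $\bZ_i=\bz_i$ and $\bY/L_i=\by/L_i$. Take a finite rooted tree, not depending on $n$, with edges labelled by users. Place a copy of $(\bZ,\bY)$ at the root. Generate each child from its parent by the step indicated on the edge, with fresh randomness. Every vertex $x$ then carries a pair $(\bZ^x,\bY^x)$ with the original law.

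In the one-letter version of this process, the root has law $P$ and an $i$-step from $z$ draws from $P(\,\cdot\mid z_i)$. The family $(\bZ^x)_x$ is almost i.i.d.\ with respect to this one-letter law. Indeed, by the chain rule, each edge labelled $i$ adds at most
\[
D(P_{\bZ}\|P^n)+H(\bY/L_i\mid\bZ_i)=o(n)
\]
to the divergence. Define
\[
\delta(z,z'):=\begin{cases}(z,z'),&z\ne z',\\ w(z),&z=z'.\end{cases}
\]
We claim that, for any two vertices $x$ and $x'$,
\begin{equation}\label{eq:diff}
u(\bY^x-\bY^{x'})\preceq\delta(\bZ^x,\bZ^{x'}).
\end{equation}

First let $x$ and $x'$ be joined by an edge labelled $i$. Then $\bY^x-\bY^{x'}\in L_i^k$. Apply the induction hypothesis to this output, with the following data:
\begin{itemize}
\item the alphabet is $\{(z,z')\mid z_i=z_i'\}$;
\item each user $j\ne i$ observes $(z_j,z_j')$;
\item the group is $L_i$, with subgroups $L_i\cap L_j$ for $j\ne i$.
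\end{itemize}
Its assumptions hold, because an element of $L_i$ is determined modulo $L_i\cap L_j$ by its class modulo $L_j$. We get $u(\bY^x-\bY^{x'})\preceq g'(\bZ^x,\bZ^{x'})$, where $g'$ lists the values of $u\circ\psi'$ over the compatible maps $\psi'$ of the new system. For each such $\psi'$, the map $z\mapsto\psi'(z,z)$ belongs to $\Psi$. For $j\ne i$, condition \eqref{eq:comp} is inherited, and for user $i$ it holds because all values lie in $L_i$. Hence $g'(z,z)$ depends only on $w(z)$. So $g'$ is a function of $\delta$, which proves \eqref{eq:diff} for an edge.

In general, let $(z^0,\dots,z^s)$ denote the letters along the path from $x$ to $x'$. Put
\[
f_1:=\bigl(\delta(z^{j-1},z^j)\bigr)_{1\le j\le s},\qquad f_2:=(z^0,z^s).
\]
Up to $o(n)$ bits, the left side of \eqref{eq:diff} is determined by the $f_1$-sequence, by telescoping. It is also determined by the $f_2$-sequence, because $\bY\preceq\bZ$. Constant paths have positive probability, and $f_1$ does not distinguish two constant paths with the same value of $w$. Therefore the maximum common function of $f_1$ and $f_2$ is a function of $\delta(z^0,z^s)$. Lemma~\ref{lem:gk} gives \eqref{eq:diff}.

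\emph{Step 2: Sums of outputs.}
From now on the tree consists of $2N+1$ paths leaving a root $*$ and ending in leaves $0,1,\dots,2N$. The labels on each path are $1,\dots,m$, repeated $\ell$ times. On single letters, one round of $m$ steps is a Markov kernel with stationary law $P$ and positive diagonal. Its communicating classes are the classes of $c$. We can thus fix $\ell$ so that the kernel $\kappa$ from the root to a leaf satisfies
\begin{equation}\label{eq:mix}
0<\kappa(z'\mid z)\le2^\epsilon P\bigl(z'\mid c=c(z)\bigr)
\end{equation}
whenever $c(z')=c(z)$. The integer $N\ge q$ will be chosen in Step~3.

Let $A$ be a set of at least $q$ leaves. The support of the one-letter law of $(z^x)_{x\in A}$ consists of all tuples lying in a single class of $c$. Call a tuple \emph{rich} if every class of $w$ inside that class of $c$ contains at least $q|\Omega|$ of its entries. Let $e(z)\in\Zq^\Omega$ be the indicator vector of $z$. On rich tuples, define
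\[
f_A:=\Bigl((w(z^x))_{x\in A},\ \sum_{x\in A}e(z^x)\Bigr).
\]
On other tuples, let $f_A$ be the tuple itself. We claim that
\begin{equation}\label{eq:sum}
\sum_{x\in A}u(\bY^x)\preceq f_A\bigl((\bZ^x)_{x\in A}\bigr).
\end{equation}

Take $J\subseteq A$ with $|J|=q$, and choose $x_0\in J$. In $\Zq^k$,
\[
\sum_{x\in J}u(\bY^x)=\sum_{x\in J}u(\bY^x-\bY^{x_0}).
\]
By \eqref{eq:diff}, the left side of \eqref{eq:sum} is thus determined, up to $o(n)$ bits, by the sequence of values of
\[
\bigl((z^x)_{x\in A\setminus J},\ (\delta(z^x,z^{x_0}))_{x\in J}\bigr).
\]
This function is unchanged by the following \emph{move}: if the $q$ entries in $J$ are equal, replace all of them by one other letter with the same value of $w$. By Lemma~\ref{lem:gk}, applied to all the sets $J$, it suffices to show that two rich tuples with the same $f_A$ are connected by moves.

The classes of $w$ can be treated separately. Among the positions whose entries lie in a given class, some $q$ carry the same letter. Call them blank, since their common letter can be changed at will. To transfer a letter from a nonblank position to a blank one, set all the blanks to that letter. There are now $q+1$ equal entries, and we may exchange the roles of the two positions. Such exchanges generate all permutations of the positions, so the entries can be rearranged arbitrarily. Next, fix a letter $z^\circ$ of the class. By repeatedly replacing $q$ equal letters with $z^\circ$, make every other letter occur fewer than $q$ times. The resulting counts are determined by $f_A$. This proves \eqref{eq:sum}.

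\emph{Step 3: Sums with little growth of entropy.}
Consider the elements
\[
\bX^x:=\bigl(e(\bZ^x),u(\bY^x)\bigr)\in(\Zq^\Omega)^n\times\Zq^k .
\]
A bar will denote the first of the two components. Put
\begin{gather*}
\RS:=\sum_{x=1}^N\bX^x,\qquad\RS':=\sum_{x=N+1}^{2N}\bX^x,\\
\Theta:=\bigl(\bZ^*,\bY^*,w(\bZ^1),\dots,w(\bZ^{2N})\bigr).
\end{gather*}
Given $\Theta$, the variables $\RS$, $\RS'$ and $(\bZ^0,\bY^0)$ are independent.

Let $E_\gamma\le\Zq^\Omega$ be generated by the differences $e(z)-e(z')$ with $w(z)=w(z')$ and $c(z)=\gamma$. Put $h:=\E\log|E_{c(\RZ)}|$. Consider the one-letter process, and let $\gamma$ be its common value of $c$. Given the values $w(z^x)$, $x\in A$, the sum $\sum_{x\in A}e(z^x)$ lies in a known coset of $E_\gamma$. Hence
\begin{multline*}
H\bigl(f_A\mid(w(\RZ^x))_{x\in A}\bigr)\\
\le h+\Pr(\text{not rich})\,|A|\log|\Omega| .
\end{multline*}
By \eqref{eq:mix}, the probability here decays exponentially in $|A|$. If we condition on the root as well, the summands are independent and each letter has full support in its class of $w$. The sum is a random walk on a finite group, and its conditional law approaches the uniform law on the coset as the number of terms from each class grows. Its conditional entropy therefore tends to $h$.

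Fix $N$ large. By \eqref{eq:sl}, \eqref{eq:sum} and $\bY^*\preceq\bZ^*$, for all large $n$,
\begin{align}
H(\RS+\RS'\mid\Theta)&\le n(h+\epsilon),\label{eq:up1}\\
H(\RS+\bX^0\mid\Theta,w(\bZ^0))&\le n(h+\epsilon),\label{eq:up2}\\
H(\bar\RS\mid\Theta)=H(\bar\RS'\mid\Theta)&\ge n(h-\epsilon).\label{eq:low}
\end{align}

\emph{Step 4: The model.}
For each $\theta$, apply Proposition~\ref{pro:pfr} to the conditional laws of $\RS$ and $-\RS'$. Let $\Gamma$ be the resulting subgroup and let $d_\theta:=d[\RS;\rv U_\Gamma]$. By \eqref{eq:up1} and \eqref{eq:low}, $\E d_\Theta\le2K_q\epsilon n$. With all entropies conditioned on $\Theta=\theta$,
\[
d_\theta=H(\RS/\Gamma)+\tfrac12\log|\Gamma|-\tfrac12H(\RS).
\]
Since $H(\RS)\le H(\RS/\Gamma)+\log|\Gamma|$, we obtain
\[
H(\RS/\Gamma)\le2d_\theta,\qquad\log|\Gamma|\le H(\RS)+2d_\theta .
\]
Let $\bar\Gamma$ be the projection of $\Gamma$ to the first component, and let $\Gamma_0:=\{b\mid(0,b)\in\Gamma\}$. From $H(\bar\RS)\le H(\RS/\Gamma)+\log|\bar\Gamma|$ and $|\Gamma|=|\bar\Gamma||\Gamma_0|$, we get
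\[
\log|\Gamma_0|\le H(\RS)-H(\bar\RS)+4d_\theta .
\]
The average of the right side is $O(\epsilon n)$, by \eqref{eq:up1}, \eqref{eq:low} and $H(\RS\mid\Theta)\le H(\RS+\RS'\mid\Theta)$.

The group $\Gamma_0$ can be generated by at most $\log|\Gamma_0|$ elements. By integer row reduction, $\Zq^k=\Gamma_1\oplus\Gamma_2$ with both summands free over $\Zq$, $\Gamma_0\subseteq\Gamma_1$ and $\log|\Gamma_1|\le\log q\cdot\log|\Gamma_0|$. For $(\bar s,b)\in\Gamma$, the $\Gamma_2$-component of $b$ depends only on $\bar s$, and this defines a homomorphism $\bar\Gamma\to\Gamma_2$. Characters extend from subgroups, so it extends to a homomorphism $M:(\Zq^\Omega)^n\to\Gamma_2$. The homomorphism $\pi(\bar s,b):=b-M\bar s$, which depends on $\theta$, maps $\Gamma$ into $\Gamma_1$. Therefore
\[
H(\pi\RS\mid\Theta)\le\E\bigl[2d_\Theta+\log|\Gamma_1|\bigr]=O(\epsilon n).
\]
To transfer this to leaf $0$, reveal $\RS+\bX^0$ in two stages: first its image under $\pi$, then its first component. By conditional independence and \eqref{eq:low},
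\begin{align*}
&H(\RS+\bX^0\mid\Theta,w(\bZ^0))\\
&\quad\ge H(\pi\bX^0\mid\Theta,w(\bZ^0))+H(\bar\RS\mid\pi\RS,\Theta)\\
&\quad\ge H(\pi\bX^0\mid\Theta,w(\bZ^0))+nh-O(\epsilon n).
\end{align*}
Comparison with \eqref{eq:up2} gives
\begin{equation}\label{eq:res}
H(\pi\bX^0\mid\Theta,w(\bZ^0))=O(\epsilon n).
\end{equation}

Identify $(\bZ,\bY)$ with $(\bZ^0,\bY^0)$. Steps preserve $c$, so $\gamma_t:=c(\bZ^*(t))$ equals $c(\bZ^0(t))$. Let $a_t(z)$ be the image under $M$ of the vector with $e(z)$ in position $t$ and zeros elsewhere. The residual of this model is $\pi\bX^0$, so \eqref{eq:res} bounds the average of the second term of \eqref{eq:cost}. The third term has average $o(n)$ by assumption.

For the first term, note that $\bZ^0$ depends on $\Theta$ only through the root. Its conditional law has average divergence $o(n)$ from $\kappa^n(\,\cdot\mid\bZ^*)$, since $(\bZ^*,\bZ^0)$ is almost i.i.d.\ and $\bY^*\preceq\bZ^*$. By \eqref{eq:mix}, its average divergence from $\Pi$ is at most $\epsilon n+o(n)$.
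\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:game}]
Let $\gamma$ be a value of $c$, and let $\lambda:c^{-1}(\gamma)\to\Zq$ be a function that is not a function of $w$. Define a game $\mathcal G_{\gamma,\lambda}$ with $m+2$ players. The referee draws $z\sim P(\,\cdot\mid c=\gamma)$.
\begin{itemize}
\item Player $i\in V$ receives $z_i$ and answers $y_i\in Y/L_i$.
\item One further player receives $z$ and answers $y\in Y$.
\item The last player receives $w(z)$ and answers $b\in\Zq$.
\end{itemize}
They win if $y/L_i=y_i$ for all $i$ and $u(y)=\lambda(z)+b$.

In a perfect strategy, the map $z\mapsto y$, extended by zero outside $c^{-1}(\gamma)$, would be compatible. Then $u(y)$ would be a function of $w(z)$, and so would $\lambda$. Hence the value is less than $1$. There are at most $K_0:=|\Omega|q^{|\Omega|}$ such games, so Proposition~\ref{pro:pr} provides one $\beta>0$ for all of them.

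Take a model of finite cost, and let $Q$ denote the law of $(\bZ,\bY)$. Draw $\bz$ from $\Pi$. Let the players receive $\bz_i$, $\bz$ and $w(\bz)$ respectively, and independently sample
\begin{gather*}
\by_i\sim Q_{\bY/L_i\mid\bZ_i=\bz_i},\qquad\by\sim Q_{\bY\mid\bZ=\bz},\\
\boldsymbol v\sim Q_{\bv\mid w(\bZ)=w(\bz)}.
\end{gather*}
Conditional laws on null events are chosen arbitrarily. Call the samples \emph{consistent} if $\by/L_i=\by_i$ for all $i$ and $u(\by)=\sum_ta_t(\bz(t))+\boldsymbol v$. The probability of consistency is at least
\begin{equation}\label{eq:win}
\E_Q\Bigl[\frac{\Pi(\bZ)}{Q(\bZ)}\,Q(\bv\mid w(\bZ))\prod_iQ(\bY/L_i\mid\bZ_i)\Bigr].
\end{equation}
By Jensen's inequality, \eqref{eq:win} is at least $2^{-\cost}$.

We now align outputs with inputs. Assume $\Lambda\ne0$, as there is otherwise nothing to prove. Choose a minimal set $T$ of positions with $\sum_{t\in T}\Lambda_t=\Lambda$. Then $\log|\Lambda|\le|T||\Omega|\log q$. By minimality, for each $t\in T$ there is a homomorphism $\rho_t:\Zq^k\to\Zq$ that vanishes on $\Lambda_s$ for all $s\in T\setminus\{t\}$, but not on $\Lambda_t$. Put $\lambda_{ts}:=\rho_t\circ a_s$, restricted to $c^{-1}(\gamma_s)$. Then $\lambda_{ts}$ is a function of $w$ for $s\in T\setminus\{t\}$, while $\lambda_{tt}$ is not.

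Choose $T'\subseteq T$ with $|T'|\ge|T|/K_0$ on which $(\gamma_t,\lambda_{tt})$ takes a single value $(\gamma,\lambda)$. Fix the letters outside $T'$ at values for which the probability of consistency is still at least $2^{-\cost}$. Since $\Pi$ is a product law, the letters in $T'$ are the questions of the $|T'|$-fold repetition of $\mathcal G_{\gamma,\lambda}$.

Each $\rho_t$ is a linear combination of the $k$ coordinates with coefficients in $\Zq$, so it also acts on $Y^k$ and on $(Y/L_i)^k$. In instance $t\in T'$, let the players answer
\[
\rho_t\by_i,\qquad\rho_t\by,\qquad\rho_t\boldsymbol v+\sum_{s\ne t}\lambda_{ts}(\bz(s)).
\]
The last player can compute its answer, because each term of the sum is either fixed or a function of $w(\bz(s))$. Consistent samples win every instance. Hence $2^{-\cost}\le2^{-\beta|T'|}$, and the lemma holds with $K=K_0|\Omega|(\log q)/\beta$.
\end{IEEEproof}

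\subsection{Proof of Corollary~\ref{cor:mask}}

Let $\mu:=\min_{i\ne j}H(\RG_0\mid\RZ_{V\setminus\{i,j\}})$. The choices $B=V\setminus\{i,j\}$ and $L=0$ in \eqref{eq:cap} give $C(0)\le\mu/\log p$.

Conversely, let $L$ have codimension $s\ge1$ in $L_B$, and fix $j\notin B$. The differences $1_i-1_j$ of unit vectors, with $i\notin B\cup\{j\}$, span $L_B$. Choose $i_1,\dots,i_s$ for which they form a basis modulo $L$, and put
\[
B_a:=V\setminus\{j,i_1,\dots,i_a\}\supseteq B .
\]
Since $L\cap L_{B_s}=0$, the pair $(\RG_L,\RZ_{B_s})$ determines $\RG_0$. Thus $H(\RG_L\mid\RZ_B)\ge H(\RG_0\mid\RZ_{B_s})$.

For $i=i_a$, the variable $\RG_{L_i}$ is a function of $\RG_0$ and also of $\RZ_i$. Together with $\RZ_{V\setminus\{i,j\}}$ it determines $\RG_0$. Therefore
\begin{align*}
H(\RG_0\mid\RZ_{B_a})&\ge H(\RG_{L_i}\mid\RZ_{B_a})+H(\RG_0\mid\RZ_{B_{a-1}})\\
&\ge\mu+H(\RG_0\mid\RZ_{B_{a-1}}).
\end{align*}
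Iterating gives $H(\RG_L\mid\RZ_B)\ge s\mu$, as required.

\subsection{Proof of Corollary~\ref{cor:iso}}

Only the forward implication needs proof. Let the two sources have groups $X$ and $Y$. The coupling gives $|X|=|Y|$. Theorem~\ref{thm:gk} with $k_n=n$ gives $|Y/L|\le|X/X(L)|$, in the notation of \eqref{eq:XL}. Hence $|X(L)|\le|L|$ for every $L\le Y$.

Take the random map $\Phi$ of \eqref{eq:enc} with $k=n$. The expected number of sequences having the same image as a given one is at most
\[
\sum_{L\le Y}|X(L)|^n|L|^{-n}\le s_Y .
\]
So some fixed $\Phi$ has $H(\bZ\mid\Phi(\bZ))\le\log s_Y$ for uniform $\bZ\in X^n$.

Regard $X$ and $Y$ as sets with $m$ binary relations, the $i$-th being equality of the components of user $i$. Let $\mathcal T$ be any finite set with $m$ binary relations, and let $\hom(\mathcal T,X)$ count the relation-preserving maps. The relation-preserving maps from $\mathcal T$ to $X^n$ form a group containing the constants. A uniformly random one therefore takes a uniform value at each point of $\mathcal T$. Composing it with $\Phi$ gives a relation-preserving map into $Y^n$, and loses at most $|\mathcal T|\log s_Y$ bits of entropy. Thus
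\[
n\log\hom(\mathcal T,X)\le n\log\hom(\mathcal T,Y)+|\mathcal T|\log s_Y .
\]
Letting $n\to\infty$ and exchanging the two sources gives $\hom(\mathcal T,X)=\hom(\mathcal T,Y)$ for all $\mathcal T$. By a theorem of Lov\'asz \cite{lovasz}, two finite relational structures with this property are isomorphic. An isomorphism maps the cosets of each user to cosets of the same user, and so induces the required bijections.

\section{Extensions to more general targets}

Theorem~\ref{thm:gk} also restricts conversions into targets that are not linear. Let $\bZ'$ consist of $k$ i.i.d.\ samples of any finite-alphabet source, with $k/n\to r$ and $\bZ_i'\preceq\bZ_i$ for all $i$. Choose any finite abelian group $Y$ with subgroups $L_i$ and $L$, and define $\RG'_L$ from the second source. Apply Theorem~\ref{thm:gk} to the list of values of all its compatible maps at all $k$ samples. This gives
\[
rH(\RG'_L)\le H(\RG_L).
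\]
So every such choice of groups yields a quantity that, like the G\'acs--K\"orner common information, cannot increase under these conversions.

We do not claim that these bounds are tight for general targets. The group structure of the target is used twice in the converse: subtracting two outputs removes a user in \eqref{eq:diff}, and combining output symbols creates the alignment in Lemma~\ref{lem:game}. A target given by cosets in a nonabelian group would need a substitute for both operations. Finally, our proof shows that $C(R)$ is continuous at $R=0$ but gives no bound on its slope there. We leave open whether $C(R)\le C(0)+O(R)$ for every source and every linear target.

\begin{thebibliography}{99}

\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.

\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1121--1132, 1993.

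\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, pp.~3047--3061, 2004.

\bibitem{gk} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, no.~2, pp.~149--162, 1973.

\bibitem{cmkz} C.~Chan, M.~Mukherjee, N.~Kashyap, and Q.~Zhou, ``Multiterminal secret key agreement at asymptotically zero discussion rate,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~2654--2658, arXiv:1802.04955.

\bibitem{cmvz} C.~Chan, M.~Mukherjee, P.~K. Vippathalla, and Q.~Zhou, ``Multiterminal secret key agreement with nearly no discussion,'' arXiv:1904.11383, 2019.

\bibitem{gi} N.~Gilboa and Y.~Ishai, ``Compressing cryptographic resources,'' in \emph{Proc. CRYPTO}, 1999.

\bibitem{cdi} R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' in \emph{Proc. TCC}, 2005.

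\bibitem{kmn} H.~Amini Khorasgani, H.~K. Maji, and H.~H. Nguyen, ``Secure non-interactive simulation: Feasibility and rate,'' in \emph{Proc. EUROCRYPT}, 2022.

\bibitem{anpprr} P.~Agarwal, V.~Narayanan, S.~Pathak, M.~Prabhakaran, V.~M. Prabhakaran, and M.~A. Rehan, ``Secure non-interactive reduction and spectral analysis of correlations,'' in \emph{Proc. EUROCRYPT}, 2022.

\bibitem{bmnp} K.~Bhushan, A.~K. Misra, V.~Narayanan, and M.~Prabhakaran, ``Secure non-interactive reducibility is decidable,'' in \emph{Proc. TCC}, 2022.

\bibitem{marton} K.~Marton, ``The problem of isomorphy for general discrete memoryless stationary correlated sources,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~63, no.~1, pp.~51--58, 1983.

\bibitem{mp} R.~Matveev and J.~W. Portegies, ``Tropical limits of probability spaces, Part I,'' arXiv:1704.00297, 2017.

\bibitem{ggmt} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244, 2024.

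\bibitem{pr} ``Exponential parallel repetition for all multiplayer games: An exposition,'' arXiv:2612.19512, 2026.

\bibitem{bkm} A.~Bhangale, S.~Khot, and D.~Minzer, ``On approximability of satisfiable $k$-CSPs,'' Parts I and IV, in \emph{Proc. ACM STOC}, 2022 and 2024.

\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~763--803, 1998.

\bibitem{bm} M.~Braverman and D.~Minzer, ``Parallel repetition for $k$-player XOR games,'' arXiv:2610.30455, 2026.

\bibitem{bbcm} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, pp.~1915--1923, 1995.

\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, pp.~603--639, 2010.

\bibitem{ghz} M.~Braverman, S.~Khot, and D.~Minzer, ``Parallel repetition for the GHZ game: Exponential decay,'' in \emph{Proc. IEEE FOCS}, 2023.

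\bibitem{lovasz} L.~Lov\'asz, ``Operations with structures,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~18, pp.~321--328, 1967.

\end{thebibliography}

\end{document}
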